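# An Error Bound Based on a Single Assignment: Constant-Factor Validation of Reliable Binary Learners in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A worst likely assignment bound validates any training procedure without withholding examples, but it examines exponentially many assignments. This paper gives a transductive PAC bound for binary classification that examines just one: the classifier's own predictions. Suppose there are $t$ training examples and $w$ working examples with known inputs, all exchangeable, and let $n=\min(t,w)$. For every training procedure, the bound holds with probability at least $1-\delta$, and it needs a number of retrainings polynomial in $1/\delta$ and $\log n$. Suppose also that the procedure is reliable: with $t$ training examples, its error exceeds $r$ with probability at most $(\delta/\log 3n)^{\kappa}$, where $\kappa$ is an absolute constant. Then the bound is $O(r+\log(1/\delta)/n)$ with probability at least $1-2\delta$. Nothing is assumed about stability, a hypothesis class, or accuracy at other sample sizes. Lower bounds show that the additive term has optimal order when $w\ge t$, that some reliability condition is needed, and that a black-box method needs $\Omega(1/\delta)$ retrainings. The constants are large, so the result concerns orders of growth.

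**Keywords:** error bound, transduction, validation, retraining, unlabeled data

## 1. Introduction

Error bounds for a classifier trained on all available examples usually require knowledge about the training procedure. VC bounds require a class of small dimension (Vapnik, 1998). Compression bounds require a short description of the classifier (Littlestone and Warmuth, 1986). Leave-one-out bounds require stability (Devroye and Wagner, 1979; Kearns and Ron, 1999). A procedure can be very accurate and offer none of these.

The worst likely assignment bound of Bax and Callejas (2008) requires only the working inputs and the ability to retrain. It tries every assignment of labels to the $w$ working examples, discards those that fail a permutation test, and reports the largest error among the rest. This leaves two questions. Can the search over $2^w$ assignments be avoided? Bax and Callejas avoid it for 1-nearest neighbor classifiers, and Bax (2015) identifies the general case as a central challenge. And can a bound that is valid for every procedure also be tight for every reliably accurate one?

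This paper answers both questions for binary labels, up to constants. Let $n=\min(t,w)$, where $t$ is the number of training examples, and let $E$ be the error rate on the working examples. We construct a bound $B$ and a quantity $\Gamma$, polynomial in $1/\delta$ and $\log n$, with three properties. They hold for exchangeable examples and any training procedure.

1. **Validity.** $\Pr(E>B)\le\delta$.
2. **Tightness.** For every $r\ge0$,
$$\Pr\left(B>\max\left\{256r,\ \frac{160\lceil\ln(8/\delta)\rceil}{n}\right\}\right)\le\delta+\Gamma\Pr(E>r).$$
3. **Speed.** Computing $B$ takes at most $\Gamma$ calls to the procedure.

The bound is not told $r$. When $w\ge t$, the additive term has the order that a fresh test set of $t$ labeled examples would give. So a reliable procedure can be certified at that rate by the same labels that trained it.

The method labels the working examples with the classifier's predictions, releases a random set $V$ of training examples, refills the training set at random, and retrains. Two assignments that agree on a training set lead to the same classifier. Hence two nearby assignments cannot both be reproduced reliably unless they almost coincide. Reliable reproduction therefore shows that the predictions were nearly determined before $V$ was chosen, and $V$ can serve as a test set. The main difficulty is that some predicted labels are wrong, and one wrong label may ruin the procedure. A nested sampling test handles this at the cost of a constant factor.

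The closest earlier bounds validate a classifier trained on fewer examples and add its rate of disagreement with the final classifier (Kääriäinen, 2005; Bax and Le, 2015). To reach the additive term above, they must withhold a constant fraction of $n$ examples, and the procedure must remain accurate without them. Garg et al. (2021) train with randomly labeled extra inputs and rely on a condition about how the procedure fits them. Gastpar et al. (2024) show that certain unstable procedures have no tight bound computed from the training set alone. Luo and Barber (2024) limit black-box tests of expected error that have only a labeled sample. Talwar (2026) studies when a learned model can be evaluated, including with extra unlabeled examples.

Some ingredients are borrowed. Retraining on a classifier's own predictions is a known model selection heuristic (Fan and Davidson, 2006; Zhong et al., 2010). The nested test resembles sparse sampling (Kearns et al., 2002). One step uses the counting argument of Plotkin (1960).

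Section 2 sets notation. Section 3 develops the nested test. Section 4 gives the bound and proves validity and tightness. Section 5 counts retrainings. Section 6 compares the bound with others. Section 7 proves lower bounds, and Section 8 lists open problems.

## 2. Concepts and Notation

There are $N=t+w$ exchangeable examples, for instance i.i.d. ones, with labels in $\{0,1\}$. Choose a size-$t$ subset $S^*$ of $\{1,\dots,N\}$ uniformly at random. Put the training examples at the positions in $S^*$ and the working examples at the other positions, each in their given order. The resulting *complete sequence* is independent of $S^*$. Let $y\in\{0,1\}^N$ be its labels. We observe all inputs, and we observe $y$ on $S^*$.

For a size-$t$ set $S$ and a labeling $z\in\{0,1\}^N$, train on the examples in $S$ with labels from $z$. The *completion* $F(S,z)\in\{0,1\}^N$ equals $z$ on $S$ and equals the resulting predictions elsewhere. The procedure may use the order of the examples and all the inputs. If it is randomized, fix one seed for all calls. We use only one other property of $F$:

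$$z=z'\text{ on }S\quad\Longrightarrow\quad F(S,z)=F(S,z').\tag{1}$$

Let $D(z,z')$ be the set of positions where $z$ and $z'$ differ. The *predicted assignment* and the *error* are

$$c=F(S^*,y),\qquad E=|D(c,y)|/w.$$

A possibly randomized function $B$ of the observed data is *valid* if $\Pr(E>B)\le\delta$ for every fixed complete sequence. Averaging then gives the same guarantee for random complete sequences. Throughout, $0<\delta\le1/2$.

If $X$ is binomial or hypergeometric with mean $\mu$, then for $x>0$,

$$\Pr(X\le x)\le e^{\,x-(1-1/e)\mu},\qquad \Pr(X\ge x)\le(e\mu/x)^x.\tag{2}$$

These are Chernoff bounds. They cover the hypergeometric case because sampling without replacement does not increase the mean of a continuous convex function of the sum (Hoeffding, 1963, Theorem 4).

## 3. Thick Families and Sampled Checks

Section 3.1 defines a notion of largeness that survives intersection, even for families of small measure. Section 3.2 shows how to test it by sampling.

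### 3.1 Thick Families

Let $P$ be a set of $w+m$ positions, and let $\mathcal F$ be a family of size-$m$ subsets of $P$. The *measure* of $\mathcal F$ is the fraction of size-$m$ subsets that it contains. Fix a *block size* $s$ that divides $m$, and let $d=m/s$. A *random extension* of $U\subseteq P$ adds a uniformly random size-$s$ subset of $P\setminus U$. Starting from the empty set, $d$ random extensions produce a uniformly random size-$m$ set.

Define *$\theta$-good* sets by downward induction on size. A size-$m$ set is $\theta$-good if it is in $\mathcal F$. A smaller set, with size a multiple of $s$, is $\theta$-good if a random extension of it fails to be $\theta$-good with probability at most $\theta$. Call $\mathcal F$ *$(s,\theta)$-thick* if the empty set is $\theta$-good. Enlarging $\mathcal F$ or $\theta$ preserves thickness.

**Lemma 3.1.1**

(a) The intersection of an $(s,\theta)$-thick family and an $(s,\theta')$-thick family is $(s,\theta+\theta')$-thick.

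(b) If $\theta<1$, an $(s,\theta)$-thick family has measure at least $(1-\theta)^d$. In particular, it is not empty.

(c) For $D\subseteq P$, the family $\mathrm{Avoid}(D)$ of size-$m$ sets disjoint from $D$ is $(s,\,s|D|/w)$-thick.

(d) If a family is not $(s,\theta)$-thick, its complement has measure at least $\theta^d$.

**Proof of Lemma 3.1.1**

For (a), induction and a union bound show that a set that is good for both families is $(\theta+\theta')$-good for their intersection. For (b), each of the $d$ extensions keeps a good set good with probability at least $1-\theta$. For (c), every block is drawn from at least $w$ positions, so it meets $D$ with probability at most $s|D|/w$. By induction, every set disjoint from $D$ is good. For (d), each extension of a set that is not good is again not good with probability greater than $\theta$. ∎

### 3.2 Sampled Check

Let $b=40000$, and let $L$ be a positive integer.

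**Algorithm 3.2.1**

```
procedure check(Family, s, L, U)
  if (|U| = m) return (U is in Family);
  if (U is empty) trials := b*L; else trials := b;

  failures := 0;
  repeat trials times, independently
    U' := a random extension of U by s positions;
    if (not check(Family, s, L, U')) failures++;
  end repeat

  return (failures <= (14/128)*trials);
end procedure
```

**Lemma 3.2.2**

Started from the empty set, the check tests membership at most $Lb^d$ times. If the family is $(s,3/32)$-thick, the check returns false with probability at most $128^{-L}$. If the family is not $(s,1/8)$-thick, the check returns true with probability at most $128^{-L}$.

**Proof of Lemma 3.2.2**

The count is immediate. Say that a call *errs* if it returns false on a $3/32$-good set or true on a set that is not $1/8$-good. We show by downward induction that each call errs with probability at most $1/128$. Calls on size-$m$ sets never err.

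If $U$ is $3/32$-good, each trial fails with probability at most $3/32+1/128=13/128$. If $U$ is not $1/8$-good, each trial fails with probability at least $(1/8)(127/128)>15/128$. In both cases, Hoeffding's inequality bounds the probability of erring by $\exp(-2b/128^2)<1/128$. The first call uses $bL$ trials, so it errs with probability at most $128^{-L}$. ∎

## 4. Error Bound and Algorithm

Divide the positive error rates into bands, with band $i$ equal to $(2^{-i},2^{-i+1}]$. Section 4.1 gives a test that rejects at once all assignments whose error lies in one band. Section 4.2 combines the tests. Sections 4.3 and 4.4 prove validity and tightness.

### 4.1 Test for One Band

Let $\ell=\lceil\ln(8/\delta)\rceil$, so $\ell\ge3$. Let $J$ be the largest positive integer with $80\ell\,2^J\le n$, or zero if there is none. Then $2^{-J}<160\ell/n$. For $1\le i\le J$, define

$$L_i=\ell+\lceil2\ln(J-i+1)\rceil.$$

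This gives

$$\sum_{i=1}^J e^{-L_i}\le\frac{\delta}{8}\cdot\frac{\pi^2}{6}<\frac\delta4.\tag{3}$$

Fix $i$, and write

$$L=L_i,\qquad K=2^{-i}w,\qquad s_1=\max(1,2^{i-3}),\qquad s_2=8\cdot2^i,\qquad m=Ls_2.$$

Since $L\le\ell+2(J-i)\le\ell\,2^{J-i}$, we have $m\le n/10$. Both block sizes divide $m$, and

$$m/s_1\le64L,\qquad m/s_2=L,\qquad Km/w=8L.$$

Choose a uniformly random size-$m$ subset $V$ of $S^*$. Call $S_0=S^*\setminus V$ the *core*. Call its complement $P$, which consists of $V$ and the working positions, the *pool*. For a size-$m$ set $U\subseteq P$, retrain on $S_0\cup U$ with labels from $c$, and record where the result differs from $c$:

$$\Delta(U)=D\big(F(S_0\cup U,c),\,c\big).$$

Define two families:

$$\mathrm{Close}=\{U:|\Delta(U)|\le K/64\},$$

$$\mathrm{Clean}=\{U\in\mathrm{Close}:|\Delta(U)\cap V|\le2L\}.$$

One retraining decides membership in either family, and it uses no working labels. Test $i$ *passes* if the sampled check returns true both for Close with block size $s_1$ and for Clean with block size $s_2$.

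### 4.2 Algorithm

**Algorithm 4.2.1**

```
procedure bound(data, delta)
  c := F(S*, y);                  // The only assignment examined.

  for (i = 1 to J)
    set L, K, s1, s2, m for band i;
    V := a random size-m subset of S*;
    if (not check(Close, s1, L, {})) return 2^(1-i);
    if (not check(Clean, s2, L, {})) return 2^(1-i);
  end for

  return 2^(-J);
end procedure
```

Let $B$ be the returned value. In the proofs, imagine that all $J$ tests are run, even after one fails.

### 4.3 Validity

**Theorem 4.3.1**

For every training procedure and every complete sequence with binary labels, $\Pr(E>B)\le\delta$.

**Proof of Theorem 4.3.1**

If $E>B$, then $E$ lies in a band whose test passed. By Equation (3), it is enough to show, for each $i$, that

$$\Pr(E\text{ is in band }i\text{ and test }i\text{ passes})\le4e^{-L}.\tag{4}$$

Condition on the core $S_0$. The pool $P$ is then fixed, and $V$ is a uniformly random size-$m$ subset of it. Each possible $V$ determines a predicted assignment $c_V=F(S_0\cup V,y)$ and families $\mathrm{Close}_V$ and $\mathrm{Clean}_V$. Every labeling in this proof agrees with $y$ on the core, so all sets of differences lie in $P$.

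Call $V$ *bad* if

- $K<|D(c_V,y)|\le2K$,
- $\mathrm{Close}_V$ is $(s_1,1/8)$-thick, and
- $\mathrm{Clean}_V$ is $(s_2,1/8)$-thick.

The event in Equation (4) requires either a bad $V$ or a check that accepts a family that is not $1/8$-thick. By Lemma 3.2.2, the second has probability at most $2\cdot128^{-L}\le2e^{-L}$. It remains to show that $V$ is bad with probability at most $2e^{-L}$.

*Step 1: Nearby bad assignments almost coincide.* Let $V$ and $V'$ be bad, and let $D=D(c_V,c_{V'})$. We claim that

$$s_1|D|/w<3/4\quad\Longrightarrow\quad|D|\le K/32.\tag{5}$$

By Lemma 3.1.1(a) and (c), the family $\mathrm{Close}_V\cap\mathrm{Close}_{V'}\cap\mathrm{Avoid}(D)$ is $(s_1,\theta)$-thick with $\theta=1/4+s_1|D|/w<1$. So it contains a set $U$. The labelings $c_V$ and $c_{V'}$ agree on $S_0\cup U$. By Equation (1), they give the same completion. That completion differs from each of them in at most $K/64$ positions, which proves the claim.

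*Step 2: Two anchors suffice.* Among any three bad sets, some pair meets the hypothesis of Equation (5). If $i\ge3$, every pair does, since $|D|\le4K$ gives $s_1|D|/w\le1/2$. If $i\le2$, then $s_1=1$. At any position, at most two of the three pairs of binary labelings differ. So some pair has $|D|\le\frac23(w+m)<\frac34w$.

Take a maximal collection of bad sets whose predicted assignments differ pairwise in more than $K/32$ positions. It has at most two members. Call their predicted assignments *anchors*. By maximality, for every bad $V$, the labeling $c_V$ is within $K/32$ positions of an anchor. The anchors are determined by the complete sequence and the core. They do not depend on the $V$ that is drawn.

*Step 3: Few bad sets are near an anchor.* Fix an anchor $a$. For each size-$m$ set $U\subseteq P$, let

$$G_U=D\big(F(S_0\cup U,a),\,y\big).$$

These sets do not depend on $V$. Let $\phi(V)$ be the measure of the family

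$$\{U:\ |G_U|\ge63K/64\ \text{ and }\ |G_U\cap V|\le2L\}.$$

Suppose that $V$ is bad and $|D(c_V,a)|\le K/32$. Since $s_2(K/32)/w=1/4$, the family $\mathrm{Clean}_V\cap\mathrm{Avoid}(D(c_V,a))$ is $(s_2,3/8)$-thick. By Lemma 3.1.1(b), its measure is at least $2^{-L}$.

For each $U$ in that family, Equation (1) gives $F(S_0\cup U,a)=F(S_0\cup U,c_V)$. This completion is within $K/64$ positions of $c_V$, and $c_V$ has more than $K$ errors. So $|G_U|\ge63K/64$. Also, $c_V$ agrees with $y$ on $V$ and $U$ is in $\mathrm{Clean}_V$, so $|G_U\cap V|\le2L$. Hence $\phi(V)\ge2^{-L}$.

Now fix any $U$ with $|G_U|\ge63K/64$. Over random $V$, the count $|G_U\cap V|$ is hypergeometric, with mean at least

$$\frac{63K}{64}\cdot\frac{m}{1.1\,w}>7L.$$

By Equation (2), it is at most $2L$ with probability at most $e^{2L-7(1-1/e)L}\le e^{-2.4L}$. Averaging over $U$ shows that $\phi(V)$ has mean at most $e^{-2.4L}$. By Markov's inequality,

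$$\Pr\big(\phi(V)\ge2^{-L}\big)\le2^Le^{-2.4L}\le e^{-L}.$$

There are at most two anchors, so $V$ is bad with probability at most $2e^{-L}$. ∎

### 4.4 Tightness

Define

$$\Gamma=\left(\frac{125\ln^2(3n)}{\delta}\right)^{700}.$$

If $J\ge1$, then $L_1$ is the largest $L_i$, and $e^{L_1}\le8e^2J^2/\delta$ with $J\le\log_2n$. So $e^{700L_1}\le\Gamma$. Also, $J\le e^{L_1}$.

**Theorem 4.4.1**

For every training procedure, every fixed or random complete sequence with binary labels, and every $r\ge0$,

$$\Pr\big(B>\max\{256r,\ 160\ell/n\}\big)\le\delta+\Gamma\Pr(E>r).$$

**Proof of Theorem 4.4.1**

It is enough to treat a fixed complete sequence and seed, and then average. If $J=0$, then $B=1<160\ell/n$, so assume $J\ge1$. Let $\beta=\Pr(E>r)$. Fix a band $i$ with $128r\le2^{-i}$.

For a size-$m$ set $U\subseteq P$, let $H_U=D(F(S_0\cup U,y),y)$. This is the set of errors after training with true labels. Define

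$$\mathcal G_1=\{U:|H_U|\le rw\},\qquad\mathcal G_2=\{U\in\mathcal G_1:|H_U\cap V|\le2L\}.$$

If $U$ is uniformly random in the pool, then $S_0\cup U$ is a uniformly random size-$t$ set. So the complement of $\mathcal G_1$ has expected measure $\beta$.

Given the core and a set $U\in\mathcal G_1$, the count $|H_U\cap V|$ is hypergeometric with mean at most $rm\le L/16$. By Equation (2), the complement of $\mathcal G_2$ has expected measure at most $\beta+(e/32)^{2L}$. Lemma 3.1.1(d) and Markov's inequality give

$$\Pr\big(\mathcal G_1\text{ is not }(s_1,1/32)\text{-thick}\big)\le32^{64L}\beta,$$

$$\Pr\big(\mathcal G_2\text{ is not }(s_2,1/32)\text{-thick}\big)\le32^L\beta+(e^2/32)^L\le32^L\beta+e^{-L}.$$

Suppose that both families are thick in this sense and that $E\le r$. Let $D=D(c,y)$. Since $s_1r\le s_2r\le1/16$, the family $\mathrm{Avoid}(D)$ is $1/16$-thick for both block sizes.

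If $U$ avoids $D$, the retraining uses only correct labels, so $F(S_0\cup U,c)=F(S_0\cup U,y)$. Then $\Delta(U)\subseteq H_U\cup D$, and $D$ is disjoint from $V$. Because $2rw\le K/64$,

$$\mathcal G_1\cap\mathrm{Avoid}(D)\subseteq\mathrm{Close},\qquad\mathcal G_2\cap\mathrm{Avoid}(D)\subseteq\mathrm{Clean}.$$

By Lemma 3.1.1(a), Close is $(s_1,3/32)$-thick and Clean is $(s_2,3/32)$-thick. By Lemma 3.2.2, the test then fails with probability at most $2\cdot128^{-L}$. Since $32^{64}<e^{222}$,

$$\Pr(E\le r\text{ and test }i\text{ fails})\le2e^{222L}\beta+3e^{-L}.$$

Sum over bands using Equation (3), and add the probability that $E>r$. All tests with $128r\le2^{-i}$ pass, except with probability at most

$$\delta+\big(1+2Je^{222L_1}\big)\beta\le\delta+\Gamma\beta.$$

Suppose that they all pass. If no other test fails, then $B=2^{-J}<160\ell/n$. Otherwise the first failed test has $2^{-i}<128r$, and $B=2^{1-i}<256r$. ∎

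## 5. Speed and Storage Requirements

**Theorem 5.1**

Algorithm 4.2.1 calls the training procedure at most $\Gamma$ times, always with exactly $t$ training examples.

**Proof of Theorem 5.1**

One call computes $c$, and there are no others if $J=0$. By Lemma 3.2.2, each test makes at most $2Lb^{64L}$ calls. Since $b^{64}<e^{679}$, the total is at most $1+2JL_1e^{679L_1}\le e^{700L_1}\le\Gamma$. ∎

The remaining work is $O(N)$ per call. Depth-first evaluation needs $O(N)$ storage beyond that of the procedure. For fixed $\delta$, the number of calls is polylogarithmic in $n$. For polynomially small $\delta$, a polynomial-time procedure is validated in polynomial time.

## 6. Comparison to Other Bounds

Section 6.1 compares $B$ with other transductive bounds. Section 6.2 shows that the worst likely assignment bound itself cannot be approximated quickly. Section 6.3 treats out-of-sample error.

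### 6.1 Other Transductive Bounds

**Corollary 6.1.1**

Let $B'$ be any bound with $\Pr(E>B')\le\delta/(2\Gamma)$, and suppose that $\Pr(B'>r)\le\delta/(2\Gamma)$. Then $B\le\max\{256r,160\ell/n\}$ with probability at least $1-2\delta$.

**Proof of Corollary 6.1.1**

The hypotheses give $\Pr(E>r)\le\delta/\Gamma$. Apply Theorem 4.4.1. ∎

The competitor $B'$ may be a worst likely assignment bound with any filter, or a VC, compression, or stability bound designed for the procedure. It must hold at higher confidence. For bounds that depend on confidence through its logarithm, this only replaces $\ln(1/\delta)$ by $O(\ln(1/\delta)+\ln\ln3n)$.

### 6.2 The Complete Filter

The *complete filter* of Bax and Callejas (2008) calls an assignment likely if more than a fraction $\delta$ of all partitions give it at least as much error as the actual partition does. Their bound is the largest error of a likely assignment.

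**Theorem 6.2.1**

Let $\delta<1/2$ and $t=w>4\log_2(1/\delta)$. Suppose an algorithm accesses the procedure only through at most $Q$ calls. Suppose that, for every procedure and data set, it distinguishes a complete filter bound of at most $\log_2(1/\delta)/w$ from one of at least $1/4$, with probability at least $2/3$. Then $Q\ge(1/3-e^{-w/8})\,2^{w/2}$.

**Proof of Theorem 6.2.1**

Let all training labels be zero, and let procedure $A_0$ always predict zero. For an assignment with $k$ ones, a partition matches the actual error only if all $k$ ones are working examples. That has probability at most $2^{-k}$. So the bound is at most $\log_2(1/\delta)/w$.

Now draw an assignment $a$ uniformly at random, and let $z$ be the resulting complete labeling. Procedure $A_a$ predicts the opposite of $z$ if its training set agrees with $z$ and contains at least $w/2$ of the original working examples. Otherwise it predicts zero. At least half of all partitions then have error one under $z$, so $a$ is likely. Except with probability $e^{-w/8}$, it has at least $w/4$ ones, and the bound is at least $1/4$.

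Each call in a run against $A_0$ would get a different answer from $A_a$ with probability at most $2^{-w/2}$. Hence $Q2^{-w/2}\ge2/3-(1/3+e^{-w/8})$. ∎

### 6.3 Out-of-Sample Error

**Corollary 6.3.1**

Suppose that the examples are i.i.d., that $w=t$, and that training does not use the working inputs. Let $R$ be the classifier's error probability on a new example, and let $B_{\rm out}=\max\{2B,\ 8\ln(1/\delta)/t\}$. Then $\Pr(R>B_{\rm out})\le2\delta$. If also $\Pr(R>r)\le\delta/\Gamma$, then with probability at least $1-3\delta$,

$$B_{\rm out}=O\left(r+\frac{\ln(1/\delta)+\ln\ln3t}{t}\right).$$

**Proof of Corollary 6.3.1**

Given the classifier, $tE$ is binomial with mean $tR$. If $R>8\ln(1/\delta)/t$, a Chernoff bound gives $\Pr(E<R/2)\le e^{-tR/8}\le\delta$. With Theorem 4.3.1, this proves the first claim.

Let $r'=\max\{6r,\ \log_2(\Gamma/\delta)/t\}$. When $R\le r$, Equation (2) gives $\Pr(E>r')\le2^{-tr'}\le\delta/\Gamma$. So overall $\Pr(E>r')\le2\delta/\Gamma$. Apply Theorem 4.4.1 with $r'$. ∎

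For example, on data realizable by a class of VC dimension $d$, the learner of Hanneke (2016) has $R=O((d+\ln(1/\beta))/t)$ with probability $1-\beta$. The corollary certifies this rate, apart from an added $\ln\ln t$ in the numerator. The bound is not told the class, its dimension, or whether the data are realizable.

## 7. Limits for Any Bound

The next theorem shows which features of the result cannot be removed. Part (b) is a random-code version of the parity example of Gastpar et al. (2024). Parts (d) and (e) use the polynomials of Shamir (1979). Only part (c) restricts computation.

**Theorem 7.1**

Let $2^{-t}\le\delta\le1/64$, and let validity be as defined in Section 2.

(a) *Additive term.* Let $w\ge t$. For a constant classifier with no errors, every valid bound is at least $\ln(1/(2\delta))/(4t)$ with probability at least $1/2$.

(b) *Reliability.* There are a procedure and a random complete sequence with $\Pr(E>0)\le16\delta$ for which every valid bound is at least $1/2$ with probability at least $1/2$.

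(c) *Retrainings.* Suppose a bound is valid for every procedure and accesses it only through at most $Q$ calls, including the original training. Suppose it is below $1/2$ with probability at least $3/4$ whenever the error is zero for every partition. Then $Q\ge1/(32\delta)$.

(d) *Labels.* If labels may come from a finite field with at least $N$ elements, there are a procedure and a random complete sequence with $E=0$ always, for which every valid bound is at least $1/2$ with probability at least $1-2\delta$.

(e) *Working inputs.* The conclusion of (d) holds for binary labels if the bound has no access to the working inputs.

**Proof of Theorem 7.1**

In this proof, $B'$ is an arbitrary valid bound.

(a) Let the classifier predict zero. Let $k=\lfloor(w/2t)\ln(1/(2\delta))\rfloor$, so $1\le k\le w/2$. Give label one to $k$ random positions and label zero to the rest. All $k$ are working positions with probability

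$$\prod_{j=0}^{k-1}\frac{w-j}{N-j}\ge e^{-2tk/w}\ge2\delta.$$

In that event, the error is $k/w$, and the observed data have the same distribution as when all labels are zero. So, when all labels are zero, validity forces $\Pr(B'<k/w)\le1/2$. Finally, $k/w\ge\ln(1/(2\delta))/(4t)$.

For (b) and (c), fix distinct inputs. Suppose the labels are uniformly random and independent of the procedure. Given everything the bound sees, $E\ge1/2$ with probability at least $1/2$. Therefore

$$\Pr(B'<1/2)\le2\delta\quad\text{under uniform labels.}\tag{6}$$

Choose an integer $q\le t$ with $8\delta\le2^{-q}<16\delta$. Draw $2^{t-q}$ independent uniform *codewords* in $\{0,1\}^N$. The procedure predicts according to the first codeword that agrees with the training labels, and predicts zero if there is none.

(b) Let $y$ be a uniformly chosen codeword. Another codeword agrees with it on $S^*$ with probability at most $2^{-q}$. Fix a code for which this holds. Then $\Pr(E>0)\le16\delta$. Observed data that agree with exactly one codeword are $2^q$ times as probable here as under uniform labels. By Equation (6),

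$$\Pr(B'<1/2)\le2^{-q}+2^q\cdot2\delta\le1/2.$$

(c) Keep the code random, and let the labels be uniform and independent of it. Codeword $j$ agrees with the training labels with probability $2^{-t}$. Condition on this event, and run the bound against the procedure that has codeword $j$ alone. The run is the same as if that codeword were the true labeling, in which case every partition would have zero error. So $B'<1/2$ with probability at least $3/4$.

The other codewords are independent of this run. With probability at least $1-Q2^{-q}$, none of them agrees with the labels in any call, and then the run against the full code is identical. These events are disjoint for different $j$, because the calls include the original training. Summing over $j$ and using Equation (6),

$$2\delta\ge2^{-q}\big(3/4-Q2^{-q}\big).$$

So $Q\ge2^{q-1}>1/(32\delta)$.

(d) Identify the positions with distinct field elements. Let the labels be the values of a uniformly random polynomial of degree less than $t$, and let the procedure interpolate. Its error is always zero. The training labels are independent and uniform, exactly as when all $N$ labels are. The argument for Equation (6) applies to any label set with at least two elements, which proves the claim.

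(e) Give example $j$ the input $(j,v_j)$ and the label one. The procedure interpolates a polynomial $p$ through the training inputs and predicts one exactly when $v_j=p(j)$. If the $v_j$ are values of a uniformly random polynomial of degree less than $t$, the error is zero. If they are independent and uniform, the training set has the same distribution, but given that set the error is at least $1/2$ with probability at least $1/2$. Argue as for Equation (6). ∎

## 8. Discussion

For binary labels with known working inputs, reliable accuracy can be certified up to constants by the examples used for training. The certificate needs one assignment and a polynomial number of retrainings. It needs no explanation of why the procedure works, and it stays valid when the procedure does not work.

The constants are far too large for the small data sets that motivated Bax and Callejas. The tightness guarantee says nothing unless $r<1/256$, and the polynomial $\Gamma$ has very high degree. We have made no attempt to optimize them and report no experiments.

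Some questions remain open:

1. How small can the factor 256 be for a bound with polynomially many retrainings?
2. What are the correct powers of $1/\delta$ in the number of retrainings and in the reliability condition? Theorem 7.1 shows only that each is at least one.
3. Are the factors of $\log n$ in $\Gamma$ needed? They come from treating the bands separately.
4. How do the constants depend on the number of classes? Binary labels enter the validity proof only in Step 2, for the first two bands, and Theorem 7.1(d) shows that some dependence is unavoidable.
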